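# REDUCTION TO ALMOST PERIODIC ORBITS AND STRONG ASYMPTOTIC BEHAVIOUR FOR TIKHONOV-LIKE DYNAMICAL EQUILIBRIUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, in a Hilbert space, the system
$$\langle \dot u(t),y-u(t)\rangle+F(u(t),y)+\varepsilon(t)\langle u(t),y-u(t)\rangle\ge 0,\qquad \forall y\in K.$$
Here $F$ is a monotone bifunction which has an equilibrium and satisfies the usual convexity and semicontinuity assumptions, and the control $\varepsilon>0$ vanishes at infinity and is not integrable. Strong convergence to the least norm equilibrium is known when $F$ is 3-monotone or $\varepsilon$ has bounded variation, and it can fail otherwise. Without these two assumptions, we prove that a trajectory is relatively compact if and only if it is strongly asymptotic to the solution of an explicit projected dynamics on the convex set of almost periodic orbits of the unregularized system. We characterize the controls for which this holds for every $F$. They include all measurable functions lying between two positive multiples of $(1+t)^{-\alpha}$, $0<\alpha\le1$. For these controls we obtain a necessary and sufficient condition for convergence to the least norm equilibrium. Finally, when $\varepsilon=\chi\varepsilon_0$, with $\chi$ almost periodic and $\varepsilon_0$ a control of bounded variation, every trajectory is strongly asymptotic to the almost periodic orbit of least $\chi$-weighted mean square norm.

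*2020 Mathematics Subject Classification.* 34G25, 37N40, 47H20, 90C33.

*Key words and phrases.* Monotone bifunction, Tikhonov regularization, strong asymptotic behaviour, almost periodic orbit, averaging.

## 1. Introduction

In all that follows, $\mathcal H$ is a real Hilbert space, $K\subset\mathcal H$ is nonempty, closed and convex, and $F:K\times K\to\mathbb R$ is a monotone bifunction satisfying the standard assumptions $(H_1)$–$(H_4)$ of Section 2. The equilibrium problem of Blum and Oettli [4] reads
$$\text{find }\bar x\in K\text{ such that }F(\bar x,y)\ge0,\quad\forall y\in K. \tag{EP}$$
It covers convex minimization, saddle points and monotone variational inequalities. We always assume that its solution set $S_F$ is nonempty, and we write $x^*$ for the element of least norm of $S_F$.

The trajectories of the associated evolution problem [9],
$$u(t)\in K,\qquad\langle\dot u(t),y-u(t)\rangle+F(u(t),y)\ge0,\quad\forall y\in K, \tag{DEP}$$
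need not converge. Tikhonov regularization adds a vanishing attraction towards an anchor $b$:
$$u(t)\in K,\qquad\langle\dot u(t),y-u(t)\rangle+F(u(t),y)+\varepsilon(t)\langle u(t)-b(t),y-u(t)\rangle\ge0,\quad\forall y\in K. \tag{$DEP_{\varepsilon,b}$}$$
The classical case is $b=0$, with $\varepsilon(t)\to0$ and $\int_0^{+\infty}\varepsilon=+\infty$. In this case Balhag, Chbani and Riahi [2, Theorems 5.10 and 5.15] proved that $u(t)\to x^*$ strongly if $F$ is 3-monotone, or if $\int_0^{+\infty}|\dot\varepsilon|<+\infty$. Their results extend those of Cominetti, Peypouquet and Sorin [10] for subdifferentials and maximal monotone operators.

For monotone operators, other sufficient conditions are known: $\varepsilon$ decreasing with $\dot\varepsilon/\varepsilon^2\to0$ (Israel and Reich [13]), $\dot\varepsilon/\varepsilon\to0$ (Boţ and Nguyen [6]) and, for the Arrow–Hurwicz system, $\dot\varepsilon^2/\varepsilon\in L^1$ (Battahi, Chbani, Niederländer and Riahi [3]). Each of them limits the oscillations of $\varepsilon$. A counterexample in [10], built on a plane rotation, shows that convergence may fail without such a restriction. We know of no earlier general description of the trajectories in that case.

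This paper gives such a description. The almost periodic orbits of $(DEP)$ fill a closed convex set $C\supset S_F$, on which the flow acts by a group $U(t)$ of affine isometries. We introduce the reduced problem
$$q(t)\in C,\qquad\big\langle\dot q(t)+\varepsilon(t)\big(q(t)-U(-t)b(t)\big),\,y-q(t)\big\rangle\ge0,\quad\forall y\in C, \tag{RP}$$
which depends on $F$ only through $C$ and $U$. Our main result, Theorem 5.3, concerns vanishing non-integrable controls and anchors with relatively compact range. It states that
$$\|u(t)-U(t)q(t)\|\to0$$
exactly when $u$ is relatively compact, and it gives a necessary and sufficient condition on $(F,\varepsilon)$ for this to hold for all anchors.

By Theorem 5.4, that condition holds for every control if $F$ is 3-monotone or $\mathcal H$ is finite dimensional. It holds for every $F$ if and only if the control is *diffuse* (Definition 3.2). Diffuseness requires no regularity: every measurable function between two positive multiples of $(1+t)^{-\alpha}$, $0<\alpha\le1$, is diffuse. The two theorems of [2] correspond to situations in which $q(t)\to x^*$.

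Section 2 constructs $C$ and $U$, following Dafermos and Slemrod [11]. Section 3 introduces the classes of controls. Section 4 contains the main difficulty: without any compactness, we show for these controls that $u(t)$ approaches $C$ weakly in an averaged sense. It uses an integrated form of the Fitzpatrick function [12], almost-orbits as in [17], and weighted means in the spirit of Blum and Hanson [5].

Section 5 turns this weak information into the strong reduction theorem. The passage to a rotating frame and a slow time is that of Krylov–Bogolyubov averaging [14]; see [15] for averaging in sweeping processes. In Section 6 we characterize convergence to a given orbit, and we identify the orbit selected by an almost periodically modulated control.

## 2. Almost periodic orbits of monotone bifunctions

The standing assumptions are $S_F\ne\emptyset$ and:

- $(H_1)$ $F(x,x)=0$ for $x\in K$;
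- $(H_2)$ $F(x,y)+F(y,x)\le0$ for $x,y\in K$;
- $(H_3)$ each $F(\cdot,y)$ is upper semicontinuous on the segments of $K$;
- $(H_4)$ each $F(x,\cdot)$ is convex and lower semicontinuous.

Set $Ax=\{a\in\mathcal H: F(x,y)\ge\langle a,y-x\rangle\ \forall y\in K\}$ for $x\in K$, and $Ax=\emptyset$ otherwise. The operator $A$ is monotone by $(H_2)$, and $I+A$ is onto by [2, Lemma 2.1]. So $A$ is maximal monotone, $A^{-1}(0)=S_F$, and $D=\overline{\operatorname{dom}A}$ is convex.

We use the following facts from [7, Lemme 3.1 and Théorème 3.4]. For $f\in L^1_{loc}$ and each initial point in $D$, the inclusion $\dot u+Au\ni f$ has a unique weak solution, which is continuous and $D$-valued. Absolutely continuous solutions are weak solutions. If $u,v$ are weak solutions with right-hand sides $f,g$, then for $s\le t$
$$\|u(t)-v(t)\|\le\|u(s)-v(s)\|+\int_s^t\|f-g\|, \tag{1}$$
$$\tfrac12\|u(t)-v(t)\|^2\le\tfrac12\|u(s)-v(s)\|^2+\int_s^t\langle f-g,u-v\rangle. \tag{2}$$
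The case $f=0$ defines the contraction semigroup $T(t)$ of $(DEP)$ on $D$. Its fixed point set is $S_F$.

**Definition 2.1.** A *control* is a locally integrable function $\varepsilon$ on $\mathbb R_+$, positive almost everywhere, such that
$$E(t):=\int_0^t\varepsilon\to+\infty\qquad\text{and}\qquad E(t+1)-E(t)\to0 .$$
A *window* is an interval $I=[s,t]$ with $E(t)-E(s)\le1$. Limits "as $I\to\infty$" are taken as $s\to+\infty$, uniformly over such $t$. An *anchor* is a Borel map $b:\mathbb R_+\to\mathcal H$ with relatively compact range.

A *solution* of $(DEP_{\varepsilon,b})$ is a weak solution of $\dot u+Au\ni\varepsilon(b-u)$. By (1) and the contraction principle, there is exactly one for each $u(0)\in D$. The same holds if $u-b$ is replaced by a Lipschitz function of $u$. The strong solutions of [2] are solutions in this sense.

Almost periodicity is understood in Bohr's sense [1], and $\mathfrak M$ denotes the mean value. An almost periodic function is uniformly continuous, has relatively compact range, and is a uniform limit of trigonometric polynomials. If it is real and monotone, it is constant. Let
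$$\mathcal P=\{z:\mathbb R\to D\ \text{ almost periodic}:\ z(t+r)=T(r)z(t)\ \ \forall t\in\mathbb R,\ r\ge0\},\qquad C=\{z(0):z\in\mathcal P\},$$
and let $\mathcal H_0$ be the closed linear span of $C-x^*$. The next lemma is essentially known [11].

**Lemma 2.2.** *The sets $\mathcal P$ and $C$ are convex, $C$ is closed and contains $S_F$, and $\mathfrak Mz\in S_F$ for $z\in\mathcal P$. There is a unique group $(U(t))_{t\in\mathbb R}$ of affine isometries of $\mathcal H$ which fixes $x^*+\mathcal H_0^\perp$ pointwise and satisfies $U(t)z(0)=z(t)$ for $z\in\mathcal P$. Its orbits are almost periodic, and $\bigcup_tU(t)Z$ is relatively compact whenever $Z$ is.*

*Proof.* Translate so that $x^*=0$. For $z,z'\in\mathcal P$, the function $\|z-z'\|$ is nonincreasing and almost periodic, hence equal to a constant $d$. Let $m=(1-\lambda)z+\lambda z'$ with $\lambda\in[0,1]$. The point $T(r)m(t)$ is within $\lambda d$ of $z(t+r)$ and within $(1-\lambda)d$ of $z'(t+r)$, so it equals $m(t+r)$. Thus $\mathcal P$ is convex. It is closed under uniform limits, and $z\mapsto z(0)$ is an isometry for the uniform norm, so $C$ is closed.

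Since $0\in\mathcal P$, the bijections $z(0)\mapsto z(t)$ of $C$ preserve inner products. They extend to an orthogonal group on $\mathcal H_0$, which we extend by the identity on $\mathcal H_0^\perp$. Every orbit is a uniform limit of linear combinations of almost periodic orbits, so it is almost periodic. The assertion on $Z$ follows by using finite nets. Finally, $\mathfrak Mz$ lies in $C$ and is fixed by $U$, hence by $T$. ∎

Since anchors are arbitrary, the problem is invariant under translations. **In the next lemma, in Sections 4 and 5.1, and in the proofs of the theorems, we place the origin at $x^*$.** Then $U(t)$ is linear, $0\in C$ and $\|T(t)x\|\le\|x\|$.

**Lemma 2.3.** *Let $u$ solve $(DEP_{\varepsilon,b})$, and let $R\ge\max(\|u(0)\|,\sup\|b\|)$.*

(i) *We have $\|u\|\le R$ and $\|u(t)-T(t-s)u(s)\|\le2R(E(t)-E(s))$ for $s\le t$. The function $\Psi=4R^2E-\frac12\|u\|^2$ is nondecreasing.*

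(ii) *Fix $l,L\ge0$ and $y\in C$. The total variations of $r\mapsto\langle u(r),u(r+l)\rangle$ and $r\mapsto\langle u(r),U(r)y\rangle$ on $I+[-L,L]$ remain bounded as $I\to\infty$.*

(iii) *If $u$ has relatively compact range, then $\operatorname{dist}(u(t),C)\to0$. The same holds for solutions of $(DEP)$.*

*Proof.* (i) By (2) with $v=0$, the increments of $\frac12\|u\|^2$ are at most $\int\varepsilon\|u\|(R-\|u\|)$. Hence $\|u\|\le R$ and $\Psi$ is nondecreasing. The right-hand side $\varepsilon(b-u)$ has norm at most $2R\varepsilon$, and (1) gives the remaining estimate.

(ii) By (2), each of the bounded functions $\|u\|^2$, $\|u-U(\cdot)y\|^2$ and $\|u(\cdot+l)-u\|^2$ becomes nonincreasing after subtraction of a constant multiple of $E+E(\cdot+l)$. The increment of the latter function on $I+[-L,L]$ remains bounded. We conclude by polarization.

(iii) Let $\Omega$ be the compact set of strong cluster points of $u$ at infinity. By (i), $T(r)\Omega=\Omega$ for $r\ge0$. A nonexpansive surjection of a compact metric space onto itself is an isometry. So $T$ extends on $\Omega$ to a group of isometries, whose orbits are almost periodic. Hence $\Omega\subset C$. ∎

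## 3. Adapted, diffuse and regular controls

**Definition 3.1.** A control $\varepsilon$ is *adapted to $F$* if, for all $x\in D$ and $c\in\mathcal H_0^\perp$,
$$\sup_{h\ge0}\int_s^t\varepsilon(r)\,\big|\langle c,\,T(r-s+h)x-x^*\rangle\big|\,dr\to0\qquad\text{as }[s,t]\to\infty. \tag{3}$$

This condition involves only the unregularized flow. It asks that the components of that flow transverse to $C$ be weakly small when averaged against $\varepsilon$.

For a finite positive measure $\nu$ on $\mathbb R$ we write $\hat\nu(h)=\int e^{ih\omega}d\nu(\omega)$. We also set $\hat\varepsilon_I(\omega)=\int_I\varepsilon(r)e^{ir\omega}dr$.

**Definition 3.2.** A control is *diffuse* if $\int|\hat\varepsilon_I|^2d\nu\to0$ as $I\to\infty$, for every finite positive measure $\nu$ without atoms. It is *regular* if $\varepsilon(t)\to0$ and the total variation of $\varepsilon$ on $I$ tends to $0$ as $I\to\infty$.

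A control tending to $0$ is regular if it has bounded variation. If it is locally absolutely continuous, it is also regular when $\dot\varepsilon/\varepsilon\to0$, or when $\dot\varepsilon^2/\varepsilon\in L^1$ (use the Cauchy–Schwarz inequality).

**Lemma 3.3.** (i) *A regular control $\varepsilon$ is diffuse, and for every scalar almost periodic function $\phi$,*
$$\int_I\varepsilon\,(\phi-\mathfrak M\phi)\to0\qquad\text{as }I\to\infty. \tag{4}$$

(ii) *If $\varepsilon$ is diffuse and $\nu$ has no atoms, then $\iint_{I\times I}|\hat\nu(r-r')|\,\varepsilon(r)\varepsilon(r')\,dr\,dr'\to0$ as $I\to\infty$.*

(iii) *Let $\varepsilon\le c\,\varepsilon_0$ be two controls, with $\varepsilon_0$ diffuse. If $\int_I\varepsilon_0$ remains bounded as the $\varepsilon$-window $I$ tends to infinity, then $\varepsilon$ is diffuse. This applies in particular if $c'\varepsilon_0\le\varepsilon\le c\,\varepsilon_0$ with $c'>0$.*

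*Proof.* (i) Integration by parts gives $\hat\varepsilon_I(\omega)\to0$ for $\omega\ne0$, and $|\hat\varepsilon_I|\le1$. Diffuseness follows by dominated convergence, and (4) by trigonometric approximation.

(ii) and (iii). Let $\nu'$ be the convolution of $\nu$ with its reflection. It has no atoms, and its Fourier transform is $|\hat\nu|^2$. By the Cauchy–Schwarz inequality,
$$\int|\hat\varepsilon_I|^2d\nu\le\iint_{I\times I}|\hat\nu(r-r')|\,\varepsilon(r)\varepsilon(r')\le c\Big(\iint_{I\times I}|\hat\nu(r-r')|^2\varepsilon_0(r)\varepsilon_0(r')\Big)^{1/2}=c\,\big\|(\widehat{\varepsilon_0})_I\big\|_{L^2(\nu')}.$$
The last term tends to $0$, because $I$ splits into a bounded number of $\varepsilon_0$-windows. This proves (iii), and (ii) is the case $\varepsilon_0=\varepsilon$. ∎

**Example 3.4.** By Lemma 3.3, any measurable $\varepsilon$ with $c'(1+t)^{-\alpha}\le\varepsilon(t)\le c(1+t)^{-\alpha}$, where $c'>0$ and $0<\alpha\le1$, is diffuse.

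Very sparse controls need not be. Let $t_k=2\pi\,2^{k^2}$ and
$$\varepsilon(t)=e^{-t}+\sum_{k\ge1}k^{-1/2}\,\mathbf 1_{[t_k,\,t_k+k^{-1/2}]}(t).$$
Let $\nu$ be the law of $\sum_{j\ge1}\delta_j2^{-j^2}$, with independent fair bits $\delta_j$. Then $\nu$ has no atoms, and $e^{it_k\omega}\to1$ uniformly on its support. Hence $\hat\varepsilon_I-\int_I\varepsilon\to0$ uniformly there, and $\varepsilon$ is not diffuse.

## 4. Weak limit curves of the regularized trajectories

Let $u$ solve $(DEP_{\varepsilon,b})$, with $R$ as in Lemma 2.3. Take windows $I_n\to\infty$, a constant $\kappa$, and probability measures $\mu_n\le\kappa\,\varepsilon(t)\mathbf 1_{I_n}(t)\,dt$. Taking limits along a fixed free ultrafilter, we define the *limit curve*
$$w(h)=\text{weak-}\lim_n\int u(t+h)\,d\mu_n(t),\qquad h\in\mathbb R .$$
It takes values in $D$, and $\|w\|\le R$.

A *representation* of a curve is an expression of it as $h\mapsto QV(h)\xi$. Here $V$ is a group of orthogonal operators on a real Hilbert space $\mathcal G$, $\xi\in\mathcal G$, and $Q:\mathcal G\to\mathcal H$ is linear with $\|Q\|\le1$. It is *reduced* if the vectors $V(r)Q^*c$, for $r\in\mathbb R$ and $c\in\mathcal H$, span a dense subspace of $\mathcal G$. Any representation can be reduced: restrict it to the closed span of these vectors, which is invariant, and replace $\xi$ by its projection on that span.

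**Lemma 4.1.** *For all $x\in D$, $h\in\mathbb R$ and $r\ge0$,*
$$\langle x,w(h)\rangle\le\langle T(r)x,w(h+r)\rangle+\tfrac12\|x\|^2-\tfrac12\|T(r)x\|^2. \tag{5}$$
*Moreover, $w$ has a representation in which $V$ is strongly continuous.*

*Proof.* **Step 1.** *Stationarity.* Let $\psi(t)=\langle u(t),u(t+l)\rangle$ with $l\ge0$, and let $|h|\le L$. The difference $|\psi(t+h)-\psi(t)|$ is at most the variation of $\psi$ on $[t-L,t+L]$. By Fubini's theorem and Lemma 2.3(ii),
$$\int|\psi(t+h)-\psi(t)|\,d\mu_n\le\kappa\operatorname{Var}\big(\psi;I_n+[-L,L]\big)\sup_{r\in I_n+[-L,L]}\int_{r-L}^{r+L}\varepsilon\ \longrightarrow\ 0 .$$
So the positive semidefinite kernel $\Gamma(h,h')=\lim_n\int\langle u(t+h),u(t+h')\rangle\,d\mu_n$ depends only on $h-h'$.

By (2),
$$\tfrac12\|u(t+h+r)-T(r)x\|^2\le\tfrac12\|u(t+h)-x\|^2+2R(R+\|x\|)\big(E(t+h+r)-E(t+h)\big).$$
Expand the squares, integrate against $\mu_n$, and use $\Gamma(h+r,h+r)=\Gamma(h,h)$. This gives (5).

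**Step 2.** *Representation.* Let $\mathcal G$ be a Hilbert space spanned by vectors $\xi_h$ with Gram kernel $\Gamma$. The formula $V(r)\xi_h=\xi_{h+r}$ defines an orthogonal group. Jensen's inequality and weak lower semicontinuity of the norm give $\|\sum a_jw(h_j)\|\le\|\sum a_j\xi_{h_j}\|$. Hence $Q\xi_h=w(h)$ defines a contraction. We reduce this representation and write $w(h)=QV(h)\xi$.

**Step 3.** *Continuity.* For $x\in\operatorname{dom}A$, (1) gives $\|T(r)x-x\|=O(r)$. By (5), the function $h\mapsto\langle x,w(h)\rangle+c_xh$ is therefore nondecreasing for some constant $c_x$. Since $w$ is bounded and $D$-valued, it has a weak right limit $w_+(h)$ at each $h$, and $w_+$ is weakly right continuous.

The representation is reduced, and $\langle V(h)\xi,V(r)Q^*c\rangle=\langle w(h-r),c\rangle$. So $V(h)\xi$ has a weak limit $\xi_+$ as $h\downarrow0$, and $w_+(h)=QV(h)\xi_+$. The same argument applied to $w_+$ shows that $V(h)\xi_+\rightharpoonup\xi_+$ as $h\downarrow0$. The norms are equal, so this convergence is strong. Thus $h\mapsto V(h)\xi_+$ and $w_+$ are continuous.

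A monotone function whose right-limit function is continuous coincides with it. Therefore $w=w_+$, and it suffices to restrict $V$ to the closed span of the orbit of $\xi_+$. ∎

The choice $x=w(h)$ in (5) gives
$$\|w(h+r)-T(r)w(h)\|^2\le\|w(h+r)\|^2-\|w(h)\|^2,\qquad r\ge0. \tag{6}$$
In particular, $\|w\|$ is nondecreasing.

**Lemma 4.2.** *We have $w=z+k$, where $z\in\mathcal P$ and $k$ is continuous with values in $\mathcal H_0^\perp$. There is a finite positive measure without atoms whose Fourier transform $\gamma$ is real and even and has the following properties.*

(i) *$\|\int k(t-r)\,d\mu(r)\|^2\le\iint\gamma(r-r')\,d\mu(r)\,d\mu(r')$ for every $t$ and every finite positive measure $\mu$.*

(ii) *$\gamma$ is a uniform limit of finite sums $h\mapsto\sum_j\langle w(h+r_j),c_j\rangle$ with $c_j\in\mathcal H_0^\perp$.*

*Proof.* Take the representation given by Lemma 4.1. By the spectral theorem and Wiener's lemma (see [16]), $\xi=\xi_1+\xi_2$, where the orbit of $\xi_1$ is almost periodic, the spectral measure of $\xi_2$ has no atoms, and
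$$\frac1L\int_{-L}^L|\langle V(h)\xi_2,\zeta\rangle|\,dh\to0\quad\text{as }L\to+\infty,\qquad\forall\zeta\in\mathcal G. \tag{7}$$
Set $z(h)=QV(h)\xi_1$ and $k(h)=QV(h)\xi_2$.

For $\eta>0$, the set $N=\{h\ge0:\|V(h)\xi_1-\xi_1\|<\eta\}$ has positive lower density. By (7), the means of $V(h)\xi_2$ over $N\cap[0,L]$ tend weakly to $0$. Hence $\xi_1$ is within $\eta$ of the closed convex hull of the orbit of $\xi$, and so it belongs to this hull.

Consequently $z$ is a uniform limit of convex combinations of translates of $w$. It is thus $D$-valued and satisfies (5), hence also (6). The function $\|z\|$ is nondecreasing and almost periodic, so it is constant. Now (6) shows that $z\in\mathcal P$.

Let $z'\in\mathcal P$. By (5) with $x=z'(h)$, the function $\langle z',w\rangle$ is nondecreasing. Since $\langle z',z\rangle$ is constant, $\langle z',k\rangle$ is nondecreasing too. By (7) and the relative compactness of the range of $z'$, the mean of $|\langle z',k\rangle|$ over $[-L,L]$ tends to $0$. So both limits of $\langle z',k\rangle$ at $\pm\infty$ vanish, and this function is identically zero. Hence $k(h)\perp C$ for all $h$.

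Finally, reduce the representation of $k$ to $k(h)=QV(h)\xi'$, and set $\gamma(h)=\langle V(h)\xi',\xi'\rangle$. The spectral measure of $\xi'$ is dominated by that of $\xi_2$, so it has no atoms. Property (i) follows from $\|Q\|\le1$. Approximating $\xi'$ by sums $\sum_jV(-r_j)Q^*c_j$, we approximate $\gamma$ uniformly by $\sum_j\langle k(\cdot+r_j),c_j\rangle$. We may project each $c_j$ on $\mathcal H_0^\perp$ and then replace $k$ by $w$. This is (ii). ∎

Let $\sigma_C(c)=\sup_{y\in C}\langle y,c\rangle$ be the support function of $C$.

**Proposition 1.** *Suppose that $\varepsilon$ is adapted to $F$, or that it is diffuse. Then, whenever $\sigma_C(c)<+\infty$,*
$$\int_I\varepsilon(t)\big(\langle u(t),c\rangle-\sigma_C(c)\big)^+dt\to0\qquad\text{as }I\to\infty. \tag{8}$$

*Proof.* Let $w=z+k$ be any limit curve, and let $\gamma$ be as in Lemma 4.2.

**Step 1.** *We have*
$$\Delta(I):=\iint_{I\times I}|\gamma(r-r')|\,\varepsilon(r)\varepsilon(r')\,dr\,dr'\to0\qquad\text{as }I\to\infty.$$
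For a diffuse control this is Lemma 3.3(ii). Suppose that $\varepsilon$ is adapted, and let $\eta>0$. Choose a sum as in Lemma 4.2(ii) within $\eta$ of $\gamma$. Since $\|w\|$ is bounded and nondecreasing, (6) provides $h_0$ such that $x=w(h_0)$ satisfies
$$\Big(\sum_j\|c_j\|\Big)\,\|w(h_0+r)-T(r)x\|\le\eta\qquad\forall r\ge0.$$
Take $L\ge0$ with $L+r_j\ge h_0$ for all $j$. Then
$$|\gamma(h)|\le2\eta+\sum_j|\langle c_j,T(h+r_j-h_0)x\rangle|\qquad\text{for }h\ge L .$$
For $r'\in I=[s,t]$, split $\int_{r'}^t\varepsilon(r)|\gamma(r-r')|\,dr$ at $r'+L$. The first part is at most $\gamma(0)(E(r'+L)-E(r'))=o(1)$. By (3), the second part, if present, is at most $2\eta+o(1)$. Both estimates are uniform in $r'$. As $\gamma$ is even, $\limsup\Delta(I)\le4\eta$.

**Step 2.** *We have $w(0)\in C$.* For $s\le t$, apply (5) with $x=u(s)$, $h=0$ and $r=t-s$. Replacing $T(t-s)u(s)$ by $u(t)$ with the help of Lemma 2.3(i), we get
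$$\langle u(s),w(0)\rangle\le\langle u(t),w(t-s)\rangle+\Psi(t)-\Psi(s).$$
Let $\eta>0$, let $y_1,\dots,y_m\in C$ be an $\eta$-net of the range of $z$, and put $\psi_i(t)=\langle u(t),U(t)y_i\rangle$. Then
$$\begin{aligned}\langle u(t),z(t-s)\rangle-\langle u(s),z(0)\rangle&=\langle U(-t)u(t)-U(-s)u(s),\,z(-s)\rangle\\&\le2R\eta+\sum_i|\psi_i(t)-\psi_i(s)|.\end{aligned}$$
Combining the two estimates yields
$$\langle u(s),k(0)\rangle\le\langle u(t),k(t-s)\rangle+2R\eta+\Psi(t)-\Psi(s)+\sum_i|\psi_i(t)-\psi_i(s)|. \tag{9}$$
By Lemma 2.3, for large $n$ the sum of the variations of $\Psi,\psi_1,\dots,\psi_m$ on $I_n$ is bounded by a constant $M$.

Cut $I_n$ into $N$ intervals on which $E$ has equal increments. Each of them has $\mu_n$-measure at most $\kappa/N$. On each one, integrate (9) in $s$ against $\mu_n$, with $t$ equal to the right endpoint. Summing and using Lemma 4.2(i), we obtain
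$$\int\langle u(s),k(0)\rangle\,d\mu_n(s)\le NR\kappa\,\Delta(I_n)^{1/2}+2R\eta+\frac{\kappa M}{N}.$$
Pass to the limit in $n$, then let $N\to\infty$, and then $\eta\to0$. We find $\|k(0)\|^2=\langle w(0),k(0)\rangle\le0$. Hence $w(0)=z(0)\in C$.

**Step 3.** *Conclusion.* If (8) fails, there are $\eta>0$ and windows $I_n\to\infty$ such that the sets
$$J_n=\{t\in I_n:\langle u(t),c\rangle\ge\sigma_C(c)+\eta\}$$
satisfy $\int_{J_n}\varepsilon\ge\eta$. Normalize $\varepsilon\mathbf 1_{J_n}dt$ to a probability measure $\mu_n$. The corresponding limit curve satisfies $\langle w(0),c\rangle\ge\sigma_C(c)+\eta$, contrary to Step 2. ∎

## 5. Strong asymptotic behaviour of solutions

### 5.1. The limit problem in slow time

The map $E$ is a homeomorphism of $\mathbb R_+$. We use the slow time $\tau=E(t)$ and set $f(\tau)=U(-t)b(t)$. By Lemma 2.2, $f$ has relatively compact range. Problem $(RP)$ becomes
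$$\dot q+q+N_C(q)\ni f, \tag{10}$$
where $N_C$ is the normal cone to $C$.

By [7, Théorème 3.6], for every right-hand side in $L^2_{loc}$ and every initial point in $C$, this inclusion has a unique absolutely continuous solution, and $\dot q\in L^2_{loc}$. By monotonicity, two solutions approach each other at the rate $e^{-\tau}$. In particular, $(RP)$ is well posed.

We call a bounded continuous function $p:\mathbb R_+\to\mathcal H$ *admissible* if
$$\tfrac12\|p(\tau')-y\|^2-\tfrac12\|p(\tau)-y\|^2\le\int_\tau^{\tau'}\langle f-p,\,p-y\rangle\qquad(y\in C,\ \tau\le\tau'), \tag{11}$$
$$\lim_{\tau\to+\infty}\int_\tau^{\tau+1}\big(\langle p,c\rangle-\sigma_C(c)\big)^+=0\qquad(\sigma_C(c)<+\infty). \tag{12}$$

**Lemma 5.1.** *Every solution of (10) is admissible. If a solution $u$ of $(DEP_{\varepsilon,b})$ satisfies (8), then $p(\tau)=U(-t)u(t)$ is admissible.*

*Proof.* A solution of (10) is $C$-valued and satisfies (11) by the definition of $N_C$. It is bounded by (11) with $y=0$.

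For $p$, inequality (11) is (2) with $v(t)=U(t)y$. Next, $\langle p(\tau),c\rangle=\langle u(t),U(t)c\rangle$ and $\sigma_C(U(t)c)=\sigma_C(c)$. If $c_1,\dots,c_m$ is an $\eta$-net of the orbit of $c$, chosen in this orbit, then
$$\big(\langle p(\tau),c\rangle-\sigma_C(c)\big)^+\le R\eta+\sum_j\big(\langle u(t),c_j\rangle-\sigma_C(c_j)\big)^+ .$$
So (8) implies (12). ∎

**Lemma 5.2.** *Let $p$ be admissible with $\|p\|\le R$, and let $L>0$. Suppose that $\tau_n\to+\infty$ and $f_n:=f(\tau_n+\cdot)\rightharpoonup g$ in $L^2(-L,0;\mathcal H)$. Let $\bar q$ solve $\dot{\bar q}+\bar q+N_C(\bar q)\ni g$ on $[-L,0]$ with $\bar q(-L)=0$. Then*
$$\limsup_{n\to\infty}\|p(\tau_n)-\bar q(0)\|\le Re^{-L}.$$

*Proof.* Pass to a subsequence which realizes the upper limit and along which $p_n:=p(\tau_n+\cdot)\rightharpoonup\bar p$ in $L^2(-L,0;\mathcal H)$.

**Step 1.** *We have $\bar p(\tau)\in C$ for a.e. $\tau$, and*
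$$\int_{-L}^0\sup_{c\in Z}|\langle p_n-\bar p,c\rangle|\to0\qquad\text{for every compact set }Z\subset\mathcal H. \tag{13}$$
By (12), the mean of $\bar p$ over any interval lies in every closed half-space containing $C$, hence in $C$. The first assertion follows by Lebesgue differentiation.

For $c\in C$, (11) with $y=c$ and with $y=0$ shows that $\langle p_n,c\rangle$ has uniformly bounded variation. By Helly's theorem, it converges to $\langle\bar p,c\rangle$ in $L^1$. For $c\in\mathcal H_0^\perp$ the same convergence follows from (12) applied to $\pm c$. These two families of vectors span a dense subspace, and $\|p_n-\bar p\|\le2R$. Finite nets now give (13).

**Step 2.** *Comparison with $\bar q$.* For $\theta<\theta'$ in $[-L,0]$, (11) with $y=\bar q(\theta)$ yields
$$\tfrac12\|p_n-\bar q\|^2\Big|_{\theta}^{\theta'}\le\int_\theta^{\theta'}\Big(\langle f_n-p_n,\,p_n-\bar q(\theta)\rangle-\langle\dot{\bar q},\,p_n(\theta')-\bar q\rangle\Big).$$
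Sum such inequalities over a partition of a given interval and let the mesh tend to $0$. With $\beta=g-\bar q-\dot{\bar q}\in N_C(\bar q)$, we get
$$\tfrac12\|p_n-\bar q\|^2\Big|_{\theta}^{\theta'}\le\int_\theta^{\theta'}\big(-\|p_n-\bar q\|^2+r_n\big),\qquad r_n=\langle f_n-g+\beta,\,p_n-\bar q\rangle .$$
This holds on every subinterval, so Gronwall's lemma gives
$$\|p_n(0)-\bar q(0)\|^2\le R^2e^{-2L}+2\int_{-L}^0e^{2\tau}r_n(\tau)\,d\tau .$$
Now write
$$r_n=\langle f_n,p_n-\bar p\rangle+\langle f_n-g,\bar p-\bar q\rangle+\langle\beta-g,p_n-\bar p\rangle+\langle\beta,\bar p-\bar q\rangle .$$
The contribution of the first term tends to $0$ by (13), since the range of $f$ is relatively compact. Those of the second and third terms tend to $0$ by weak convergence. The last term is nonpositive, because $\bar p\in C$ and $\beta\in N_C(\bar q)$. ∎

### 5.2. The reduction theorem

**Theorem 5.3.** *Suppose that $F$ satisfies $(H_1)$–$(H_4)$, that $S_F\neq\emptyset$, and that $\varepsilon$ is a control.*

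(a) *Let $b$ be an anchor, $u$ a solution of $(DEP_{\varepsilon,b})$ and $q$ a solution of $(RP)$. Then $u$ has relatively compact range if and only if*
$$\lim_{t\to+\infty}\|u(t)-U(t)q(t)\|=0. \tag{14}$$

(b) *Property (14) holds for all anchors and all solutions if and only if $\varepsilon$ is adapted to $F$.*

*Proof.* **Step 1.** *Admissible functions have relatively compact range, and any two of them are asymptotic to each other.* Every sequence $\tau_n\to+\infty$ has, for each $L$, a subsequence to which Lemma 5.2 applies. The point $\bar q(0)$ does not depend on the admissible function. Thus, for admissible $p,p'$ bounded by $R$,
$$\limsup_{\tau\to+\infty}\|p(\tau)-p'(\tau)\|\le2Re^{-L}\qquad\text{for every }L>0 .$$
The same lemma shows that no sequence $p(\tau_n)$ with $\tau_n\to+\infty$ is uniformly separated. Since $p$ is continuous, its range is totally bounded. In view of Lemma 5.1, we have proved in particular that (8) implies (14).

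**Step 2.** *Proof of* (a). If $u$ has relatively compact range, then $\operatorname{dist}(u(t),C)\to0$ by Lemma 2.3(iii). So (8) holds, and hence (14). Conversely, $q$ has relatively compact range by Step 1, and so has $U(t)q(t)$ by Lemma 2.2. Under (14) the same is true of $u$.

**Step 3.** *Proof of* (b). If $\varepsilon$ is adapted, Proposition 1 gives (8), and hence (14).

Suppose that $\varepsilon$ is not adapted. Then there are $x\in D$, $c\in\mathcal H_0^\perp$, $\eta>0$, disjoint windows $[s_n,t_n]\to\infty$ and $h_n\ge0$ such that the curves $X_n(r)=T(r-s_n+h_n)x$ satisfy
$$\liminf_n\int_{s_n}^{t_n}\varepsilon\,|\langle c,X_n\rangle|\ge\eta .$$
The function $\|T(h)x\|^2$ decreases to a limit. Choose $h_0$ such that $\|T(h_0)x\|^2$ is within $\eta$ of this limit. Since $E(s_n+h_0)-E(s_n)\to0$, we may remove the initial part $[s_n,s_n+h_0]$ of each window and assume $h_n\ge h_0$.

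Let $b(r)=\operatorname{sign}(\langle c,X_n(r)\rangle)\,c$ on $[s_n,t_n]$, and $b=0$ elsewhere. This anchor takes values in $\mathcal H_0^\perp$, so $q\equiv0$ solves $(RP)$. If (14) held, we would have $u(t)\to0$. Then (2) with $v=X_n$ would give
$$\int_{s_n}^{t_n}\varepsilon\,|\langle c,X_n\rangle|\le\tfrac12\|X_n(s_n)\|^2-\tfrac12\|X_n(t_n)\|^2+o(1)\le\tfrac\eta2+o(1),$$
a contradiction. ∎

### 5.3. Cases where the control is adapted

Recall that $F$ is 3-monotone if $F(x,y)+F(y,z)+F(z,x)\le0$ for all $x,y,z\in K$.

**Theorem 5.4.** *All bifunctions below satisfy $(H_1)$–$(H_4)$ and have an equilibrium.*

(a) *A diffuse control is adapted to every bifunction. If a control is not diffuse, there is a bifunction on some Hilbert space for which no solution of $(DEP_{\varepsilon,0})$ has relatively compact range.*

(b) *Every control is adapted to $F$ if all weak cluster points at infinity of the solutions of $(DEP)$ lie in $C$. This is the case if these solutions have relatively compact range, in particular if $\dim\mathcal H<\infty$. It is also the case if they converge weakly to points of $S_F$, in particular if $F$ is 3-monotone, and then $C=S_F$.*

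*Proof.* (a) For a diffuse control, Proposition 1 and Step 1 above give (14) for all anchors. So the control is adapted, by Theorem 5.3(b).

If $\varepsilon$ is not diffuse, then $\int|\hat\varepsilon_I|^2d\nu\not\to0$ for some $\nu$ without atoms. Since $|\hat\varepsilon_I|\le1$, we may assume that $\nu$ has compact support. Regard $K=\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space, and set $F(x,y)=\langle i\omega x,y-x\rangle$. Then $T(t)x=e^{-it\omega}x$, and $C=\{0\}$ because $\nu$ has no atoms.

Take the constant anchor $b=1$. A relatively compact solution would tend to $0$ by Lemma 2.3(iii). Integrating
$$\tfrac{d}{dt}\big(e^{it\omega}u\big)=\varepsilon\,e^{it\omega}(1-u)$$
over windows would then give $\hat\varepsilon_I\to0$ in $L^2(\nu)$, which is false. A translation moves the anchor to the origin.

(b) The hypothesis implies $\langle c,T(r)x\rangle\to0$ for $c\in\mathcal H_0^\perp$. Splitting the integral in (3) at $s+L$, with $L$ large, proves (3). The relatively compact case is Lemma 2.3(iii). If all solutions converge weakly, then every $z\in\mathcal P$ is constant, so $C=S_F$.

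It remains to treat a 3-monotone $F$. Let $a_n\in Ax_n$, with $x_n\rightharpoonup x$ and $\langle a_n,x_n-x^*\rangle\to0$. For $a\in Ay$,
$$\langle a,x_n-y\rangle\le F(y,x_n)\le-F(x_n,x^*)-F(x^*,y)\le\langle a_n,x_n-x^*\rangle .$$
So $\langle a,y-x\rangle\ge0$, and $0\in Ax$ by maximality. This is demipositivity of $A$ (compare [2, Proposition 1]). By Bruck's theorem [8], all trajectories of a demipositive maximal monotone operator converge weakly to zeros of that operator. ∎

**Remark 1.** By Theorem 5.4(a) and Example 3.4, some restriction on the control is unavoidable in infinite dimension. We do not describe the trajectories that are not relatively compact, and we give no rate in (14).

## 6. Selection of an orbit

The standing assumptions on $F$ remain in force.

### 6.1. A necessary and sufficient condition for strong convergence

**Theorem 6.1.** *Let $\varepsilon$ be adapted to $F$, let $u$ solve $(DEP_{\varepsilon,b})$, and let $\bar z\in\mathcal P$. Then $\|u(t)-\bar z(t)\|\to0$ if and only if*
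$$\limsup_{I\to\infty}\int_I\varepsilon(t)\,\langle b(t)-\bar z(t),\,z(t)-\bar z(t)\rangle\,dt\le0\qquad\forall z\in\mathcal P. \tag{15}$$

*Proof.* The function $p(\tau)=U(-t)u(t)$ is admissible, by Proposition 1 and Lemma 5.1. Put $\bar y=\bar z(0)$. The convergence means that $p(\tau)\to\bar y$. With $y=z(0)$, the integral in (15) equals $\int_{E(I)}\langle f-\bar y,y-\bar y\rangle\,d\tau$. If $p(\tau)\to\bar y$, then (15) follows from (11).

Conversely, assume (15), and let $g$ be any weak limit as in Lemma 5.2. The means of $g-\bar y$ over intervals of length at most $1$ lie in the closed cone $N_C(\bar y)$. So $g-\bar y\in N_C(\bar y)$ almost everywhere, and the constant $\bar y$ solves the same inclusion as $\bar q$. Hence $\|\bar q(0)-\bar y\|\le e^{-L}\|\bar y\|$. Lemma 5.2 now gives $\limsup\|p(\tau)-\bar y\|\le(R+\|\bar y\|)e^{-L}$ for every $L$. ∎

We return to the original coordinates and to the anchor $b=0$.

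**Corollary 1.** *Let $\varepsilon$ be adapted to $F$, for instance diffuse. A solution of $(DEP_{\varepsilon,0})$ converges strongly to $x^*$ if and only if*
$$\limsup_{I\to\infty}\int_I\varepsilon(t)\,\langle x^*,\,x^*-z(t)\rangle\,dt\le0\qquad\forall z\in\mathcal P. \tag{16}$$

**Remark 2.** Corollary 1 contains both strong convergence theorems of [2]. If $F$ is 3-monotone, every control is adapted and each $z\in\mathcal P$ is a constant in $S_F$, so the integrand in (16) is nonpositive. If $\varepsilon$ is regular, it is adapted, and (16) follows from (4) because $\mathfrak Mz\in S_F$. The second case also covers the conditions of [3, 6, 13] quoted in the introduction.

### 6.2. Case of modulated controls

Let $B:\mathcal H\to\mathcal H$ be $\Lambda$-Lipschitz and $\alpha$-strongly monotone, with $\alpha>0$. We consider the more general regularization
$$u(t)\in K,\qquad\langle\dot u(t),y-u(t)\rangle+F(u(t),y)+\varepsilon(t)\langle Bu(t),y-u(t)\rangle\ge0,\quad\forall y\in K. \tag{17}$$

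**Theorem 6.2.** *Let $\varepsilon=\chi\varepsilon_0$, where $\varepsilon_0$ is a regular control and $\chi$ is almost periodic and positive almost everywhere. There is a unique $\bar z\in\mathcal P$ such that*
$$\mathfrak M\big(\chi\,\langle B\bar z,\,z-\bar z\rangle\big)\ge0\qquad\forall z\in\mathcal P, \tag{18}$$
*and every solution of (17) satisfies $\|u(t)-\bar z(t)\|\to0$. If $\chi$ is periodic, then $\bar z$ is periodic with the same period. For the Tikhonov term $Bx=x$, the orbit $\bar z$ is the unique minimizer of $\mathfrak M(\chi\|z\|^2)$ over $\mathcal P$.*

*Proof.* **Step 1.** *The orbit $\bar z$.* We have $\mathfrak M\chi>0$. So the operator $x\mapsto\mathfrak M\big(\chi(t)U(-t)B(U(t)x)\big)$ is Lipschitz and strongly monotone. Through $z\mapsto z(0)$, (18) is the variational inequality for this operator on $C$, which has exactly one solution.

If $\chi$ has period $\ell$, then $\bar z(\cdot+\ell)$ also solves (18), so it equals $\bar z$. In the original coordinates and for $Bx=x$, (18) is the optimality condition of the stated minimization problem.

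**Step 2.** *An auxiliary anchor.* As in Suzuki's treatment of viscosity methods [18], we reduce (17) to an anchored problem. Let $\lambda=\alpha/\Lambda^2$, $\Phi=I-\lambda B$ and $\varepsilon'=\varepsilon/\lambda$. Then $\Phi$ is Lipschitz with a constant $\theta<1$, and $\varepsilon Bu=\varepsilon'(u-\Phi u)$.

By (4), on $\varepsilon_0$-windows we have $\int_I\varepsilon'=\lambda^{-1}\mathfrak M\chi\int_I\varepsilon_0+o(1)$. Hence $\varepsilon'$ is a control, and each sufficiently late $\varepsilon'$-window splits into a bounded number of $\varepsilon_0$-windows. By Lemma 3.3, $\varepsilon'$ is diffuse, so it is adapted to $F$.

Let $v$ solve $(DEP_{\varepsilon',b})$ with the anchor $b(t)=\Phi\bar z(t)$. For $z\in\mathcal P$ and $\varepsilon'$-windows $I\to\infty$, (4) and (18) give
$$\int_I\varepsilon'\langle b-\bar z,z-\bar z\rangle=-\mathfrak M\big(\chi\langle B\bar z,z-\bar z\rangle\big)\int_I\varepsilon_0+o(1)\le o(1).$$
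By Theorem 6.1, $e(t):=\|v(t)-\bar z(t)\|\to0$.

**Step 3.** *Conclusion.* Put $d=\|u-v\|$. By (2) and the bound $\|\Phi u-\Phi\bar z\|\le\theta(d+e)$, for $s\le t$,
$$d(t)^2-d(s)^2\le2\int_s^t\varepsilon'\big(-d^2+\theta(d+e)d\big)\le\int_s^t\varepsilon'\Big(-(1-\theta)d^2+\frac{e^2}{1-\theta}\Big).$$
Since $\int_0^{+\infty}\varepsilon'=+\infty$ and $e(t)\to0$, Gronwall's lemma gives $d(t)\to0$. ∎

**Remark 3.** For $Bx=x$ and $\chi\equiv1$, Jensen's inequality and $\mathfrak Mz\in S_F$ show that $\bar z\equiv x^*$. The selection of the least norm equilibrium is thus the unmodulated case of the selection of a least norm orbit.

In the two examples below, $\varepsilon(t)=(1+\cos t)/(1+t)$. This control has unbounded variation, and $\chi=1+\cos t$ satisfies $\mathfrak M\chi=1$ and $\mathfrak M(\chi e^{\pm it})=\frac12$.

**Example 6.3** (A saddle point problem). Let $F$ be the bifunction of the saddle function $(\xi-1)\eta$ on $\mathbb R^2\simeq\mathbb C$. Then $A\zeta=-i(\zeta-1)$, $x^*=1$, and $\mathcal P$ consists of the curves $z(t)=1+ce^{it}$, $c\in\mathbb C$. We have $\mathfrak M(\chi|z|^2)=1+|c|^2+\operatorname{Re}c$, which is least for $c=-\frac12$. So every solution of $(DEP_{\varepsilon,0})$ is asymptotic to $1-\frac12e^{it}$.

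**Example 6.4** (Influence of the constraint). In $\mathbb R\times\mathbb C$, let $K=\{(\xi,\zeta):|\zeta|\le\xi\}$, and let $F(x,y)=\langle(0,-i\zeta),y-x\rangle$ for $x=(\xi,\zeta)$. Then $C=K$, $U(t)(\xi,\zeta)=(\xi,e^{it}\zeta)$ and $S_F=\mathbb R_+\times\{0\}$. Take the constant anchor $b=(-1,\beta)$ with $\beta\ge0$, that is, $Bx=x-b$. The equilibrium nearest to $b$ is $0$.

By (18), $\bar z(0)$ is the projection on $K$ of $\mathfrak M(\chi U(-t)b)=(-1,\beta/2)$. Therefore
$$u(t)-\rho\,(1,e^{it})\to0,\qquad\rho=\tfrac14(\beta-2)^+ .$$
For $\beta\le2$, the trajectories converge to the nearest equilibrium, although the control oscillates at the frequency of the flow. For $\beta>2$ they do not converge, and their Cesàro means tend to $(\rho,0)$, which is a different equilibrium. Thus, for a given anchor, convergence depends on the shape of $C$ as well as on the frequencies, and averaging the trajectory need not restore the Tikhonov selection.
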